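# The Minimax Generalization Error of Partitioned Linear Regression, and When CoCoA Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of a linear model are split over a network, the distributed solver CoCoA can generalize much worse than centralized least squares. This compares two particular estimators and leaves open what is achievable. We determine the exact asymptotic minimax generalization error over all predictors, centralized or distributed, as a function of the partition. The regressors are Gaussian and independent across nodes, and the covariance at node $k$ is known only up to a condition number $\kappa_k$. A regularized form of CoCoA attains the limit for every partition. With $n$ observations and $p_k$ unknowns at node $k$, there is a phase transition at $p_k/n=1-1/\kappa_k$. If no node exceeds it, CoCoA's local least-squares steps are optimal. In particular, in the noiseless overparameterized case, the unregularized CoCoA solution with suitable step sizes is minimax after multiplication by one scalar per node. If some node exceeds the threshold and the data are noisy, no method that shares CoCoA's invariance is minimax. Numerical examples illustrate the formulas.

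## I. Introduction

A large regression problem can be distributed by assigning to each node a subset of the unknowns, together with the corresponding columns of the data matrix. CoCoA [3] is a standard solver for this setting. Each node repeatedly fits the common residual with its own columns and shares the fitted values.

Hellkvist, Özçelikkale and Ahlén [1] showed that the partition can strongly affect the generalization error of CoCoA while leaving its training error unchanged. For isotropic Gaussian regressors, they computed the error after one iteration and found that it diverges when some $p_k$ is close to $n$. They later obtained high-probability bounds for correlated regressors [2]. These results raise a basic question: what is the best generalization error that a partition allows, and how far from it is CoCoA?

The sharp minimax results known to us do not answer this question. Ridge regression is asymptotically minimax when the covariance is known [4], and the bounds of [5] also fix the law of the design. Least squares is minimax when the signal is unbounded [6], which excludes overparameterized models. For a single block with unknown covariance, Dicker [7] found the best estimator among those that are equivariant under all linear changes of coordinates. The general linear group is not amenable, so the Hunt–Stein theorem does not extend this optimality to all estimators. The exact formulas of [8], [9] describe particular estimators.

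We answer the question when the regressors at different nodes are independent and their covariances are uncertain. Theorem 1 gives the exact minimax error for every partition and every level of uncertainty, together with a distributed algorithm that attains it. Its lower bound holds for all predictors, including nonlinear ones with access to all of the data. Theorem 2 shows that methods with the invariance of unregularized CoCoA can be minimax exactly when $p_k/n\le 1-1/\kappa_k$ at every node. In that region, no centralized method improves on rescaled CoCoA in the worst case. Corollary 1 identifies the best partition, and shows that $p_k=n$ becomes a barrier for every algorithm as the uncertainty grows.

**Notation:** We write $A^{\mathrm T}$ and $A^+$ for the transpose and the pseudoinverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_\Sigma^2=x^{\mathrm T}\Sigma x$. The block-diagonal matrix with blocks $B_1,\dots,B_K$ is $\operatorname{diag}(B_k)$, and $\mathbf 1\in\mathbb R^K$ is the vector of ones.

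## II. Problem Statement

We observe $y_i=a_i^{\mathrm T}x+w_i$ for $i=1,\dots,n$. In matrix form,

$$y=Ax+w=\sum_{k=1}^K A_kx_k+w. \tag{1}$$

Node $k$ holds $y$ and $A_k\in\mathbb R^{n\times p_k}$. The regressors $a_i=[a_{i1};\dots;a_{iK}]$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\Sigma_k)$. The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$.

Both $x$ and $\Sigma$ are unknown. Given $\rho_k>0$ and $\kappa_k\in[1,\infty]$, they range over

$$\Theta_n=\Big\{(\Sigma,x):\ \Sigma_k\succ0,\ \ \kappa_k^{-1}I\preceq\Sigma_k\preceq I,\ \ \|x_k\|_{\Sigma_k}^2\le\rho_k\ \text{ for all }k\Big\}. \tag{2}$$

The upper bound $I$ is a normalization, since a known nominal covariance can be removed by a local change of coordinates. Taking all $\kappa_k=1$ gives the regressor model of [1]. Taking $K=1$ allows correlations between all regressors.

A *predictor* is any measurable, possibly randomized, function $\hat y$ of $A$, $y$ and a new independent regressor $a_0\sim\mathcal N(0,\Sigma)$. Its generalization error is

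$$\epsilon_G=\mathbb E\big[(a_0^{\mathrm T}x-\hat y)^2\big]. \tag{3}$$

For $\hat y=a_0^{\mathrm T}u$, where $u$ estimates $x$, this equals $\sum_k\mathbb E\|x_k-u_k\|^2_{\Sigma_k}$. We study

$$\mathcal M_n=\inf_{\hat y}\ \sup_{(\Sigma,x)\in\Theta_n}\epsilon_G. \tag{4}$$

Throughout, $K$, $\sigma$, $\rho_k$ and $\kappa_k$ are fixed and known, and $p_k/n\to\alpha_k\in(0,\infty)$. We allow $\kappa_k=\infty$ only when $\alpha_k<1$. A sequence of predictors is called *minimax* if its worst-case error is $\mathcal M_n+o(1)$.

## III. Distributed Solution Approach

We apply CoCoA to a cost function that penalizes both the coefficients and the fitted values of each node:

$$\hat x=\arg\min_z\ \frac1\tau\|y-Az\|^2+\sum_{k=1}^K\Big(h_k\|A_kz_k\|^2+n\lambda_k\|z_k\|^2\Big). \tag{5}$$

Node $k$ then outputs $u_k=d_k\hat x_k$ for a scalar $d_k$.

The parameters are generated from two design constants per node: a shrinkage factor $c_k\in(0,1]$ and an effective ridge level $\omega_k\ge0$. Put $\bar\delta_k=\alpha_k/(1+\omega_k)$. For $\delta_k\in[0,\bar\delta_k]$, set

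$$d_k=1-(1-c_k)\delta_k,\qquad h_k=\frac{(1-c_k)d_k}{c_k},\qquad \lambda_k=\frac{\omega_kd_k^2}{c_k},\qquad \tau=1-\sum_k\frac{c_k\delta_k}{d_k}. \tag{6}$$

We call $(c,\omega)$ *admissible* if $(c_k,\omega_k)\ne(1,0)$ and $\bar\delta_k<1$ for every $k$, and if $\tau>0$ at $\delta=\bar\delta$. Since $\tau$ decreases in each $\delta_k$, it is then positive for all $\delta\le\bar\delta$.

Each node chooses $\delta_k$ from its own data. If $\omega_k=0$, it takes $\hat\delta_k=\alpha_k$. Otherwise, let $\hat\ell_k$ be the positive root of

$$\tfrac1n\operatorname{tr}\big(\tfrac1nA_kA_k^{\mathrm T}+\ell I\big)^{-1}=1/\omega_k, \tag{7}$$

or zero if there is none. Then $\hat\delta_k$ is the projection of $1-\hat\ell_k/\omega_k$ onto $[0,\bar\delta_k]$.

> **Algorithm 1: CoCoA for (5), with output scaling**
>
> 1. Node $k$ computes $\hat\delta_k$. The nodes evaluate (6) at $\hat\delta$, exchanging one scalar each. Node $k$ sets $\Pi_k=\tau(h_kA_k^{\mathrm T}A_k+n\lambda_kI)$ and $\hat x_k^0=0$.
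> 2. For $t=0,1,\dots$, the nodes form $v^t=\sum_kA_k\hat x_k^t$, and node $k$ updates
> $$\hat x_k^{t+1}=\hat x_k^t+(KA_k^{\mathrm T}A_k+\Pi_k)^{-1}\big(A_k^{\mathrm T}(y-v^t)-\Pi_k\hat x_k^t\big).$$
> 3. Node $k$ outputs $u_k=d_k\lim_t\hat x_k^t$.

With $\Pi_k=\lambda I$ and $d_k=1$, this is the iteration studied in [1].

## IV. Partitioning and the Minimax Generalization Error

We begin with two results on Algorithm 1. Both assume that $(c,\omega)$ is admissible.

**Lemma 1.** *The iterates converge geometrically to the solution of (5), with ratio at most $K/(K+\eta)$, where $\eta=\tau\min_k(h_k+n\lambda_k/\|A_k\|^2)$.*

Proof: See Section VII-A. With high probability, $\eta$ is bounded away from zero, so this ratio does not deteriorate with the dimension.

Let $(s_j,v_j)$ be the eigenpairs of $\Sigma_k$. The *spectral measure* of node $k$ puts mass $1/p_k$ at each $s_j$. Its *signal measure* puts mass $s_j(v_j^{\mathrm T}x_k)^2$ at $s_j$, and has total mass $\|x_k\|^2_{\Sigma_k}$.

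**Lemma 2.** *Consider a sequence $(\Sigma,x)$ with $\|x\|$ bounded and $s_0I\preceq\Sigma\preceq I$ for a fixed $s_0>0$. Suppose that the spectral and signal measures converge weakly to $\pi_k$ and $\mu_k$. Put*

$$g_k(s)=\frac{s}{s+\omega_k},\qquad \phi_k=\alpha_k\int g_k^2\,d\pi_k,\qquad \nu_k=\frac{c_k^2\phi_k}{1-\phi_k}.$$

*Then the errors $\mathbb E\|x_k-u_k\|^2_{\Sigma_k}$ are bounded for large $n$, and each joint limit point $(E_1,\dots,E_K)$ satisfies*

$$E_k=\int(1-c_kg_k)^2d\mu_k+\nu_k\Big(\sigma^2+\sum_{j\ne k}E_j+\int(1-g_k)^2d\mu_k\Big). \tag{8}$$

Proof: See Section VII-B. Each node thus behaves like a scaled ridge estimator for which the errors of the other nodes are additional noise. This is an exact counterpart, at convergence, of the approximate recursion in [1, Lemma 2]. For $K=1$ and $c_1=1$ it is the known ridge formula [8], [9]. A similar interference term appears for isotropic regressors in column-partitioned message passing [10].

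To state the main result, define

$$b_k=\min\Big\{\alpha_k,\ 1-\frac1{\kappa_k}\Big\}\in[0,1),\qquad \theta_k(r)=\frac{(1-r)(\alpha_k-b_k^2r)}{(1-b_kr)^2}, \tag{9}$$

and consider the equations

$$\rho_kr_k=(\sigma^2+R)\,\theta_k(r_k)\quad(k=1,\dots,K),\qquad R=\sum_k\rho_kr_k. \tag{10}$$

**Lemma 3.** *Let $\sigma>0$, and let $b_k$ be any numbers with $0\le b_k\le\alpha_k$ and $b_k<1$. Then (10) has a unique solution $r\in(0,1)^K$. It is continuous in $(\rho,b)$ and nondecreasing in $\sigma$. Moreover, $R$ is strictly increasing in each $b_k$.*

Proof: See Section VII-C. For $\sigma=0$, we define $r_k$ and $R$ as the limits as $\sigma\downarrow0$.

**Theorem 1.** *If $\sigma>0$, or if $\sigma=0$ and $\sum_k\alpha_k>1$, then*

$$\lim_{n\to\infty}\mathcal M_n=R.$$

*For $\sigma>0$, Algorithm 1 is minimax with the admissible constants*

$$c_k=\frac{(1-r_k)(\alpha_k-b_k^2r_k)}{L_k},\qquad \omega_k=\frac{(\alpha_k-b_k)(1-b_k)r_k}{L_k}, \tag{11}$$

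*where $L_k=\alpha_k(1-r_k)+b_k(1-b_k)r_k$.*

Proof: See Section VII-D. The number $r_k$ is the fraction of the signal at node $k$ that cannot be predicted. For $K=1$ and $\kappa_1=1$, the theorem recovers the value in [4].

The least favorable covariance at node $k$ is the identity, except for a single eigenvalue $1-b_k$ in the direction of $x_k$. Signal-dependent perturbations of this type were used by Verzelen and Gassiat [11] in lower bounds for estimating the signal-to-noise ratio. When $b_k=\alpha_k$, the law of $x_k$ given the regressors becomes Zellner's $g$-prior [12]. We count the test regressor among these regressors, as is done in the predictor of [13].

Theorem 1 shows that additional uncertainty at node $k$ costs nothing once $\kappa_k\ge1/(1-\alpha_k)$, for $\alpha_k<1$. At the same point the ridge level $\omega_k$ vanishes.

To describe this transition, call a predictor *locally invariant* if it is unchanged when all regressors of a node, including the test regressor, are multiplied by the same invertible matrix. We require this only for data whose blocks have full rank. For $p_k\le n$, every iterate of unregularized CoCoA is locally invariant.

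**Theorem 2.**

*(a) For $\sigma>0$, a minimax sequence of locally invariant predictors exists if and only if*

$$\alpha_k\le1-1/\kappa_k\quad\text{for all }k. \tag{12}$$

*(b) Assume (12) and $\sigma>0$, and put $\gamma_k=\alpha_k/(1-\alpha_k)$. The numbers $R_k=\rho_kr_k$ satisfy*

$$\frac1{R_k}=\frac1{\rho_k}+\frac1{\gamma_k\big(\sigma^2+\sum_{j\ne k}R_j\big)}. \tag{13}$$

*The estimator $u_k=(1-\alpha_kr_k)\hat x_k$ is minimax, where $\hat x$ minimizes*

$$\|y-Az\|^2+\sigma^2\sum_k\frac{\alpha_k}{\rho_k}\|A_kz_k\|^2. \tag{14}$$

*(c) Assume (12), $\sigma=0$ and $\sum_k\alpha_k>1$. Take step sizes $\xi_k\propto\rho_k/\alpha_k$ that sum to one, and let $\hat x^\infty$ be the limit of*

$$\hat x_k^{t+1}=\hat x_k^t+\xi_kA_k^+(y-A\hat x^t),\qquad \hat x^0=0. \tag{15}$$

*Then $u_k=(1-\alpha_kr_k)\hat x_k^\infty$ is minimax.*

Proof: See Section VII-E. The factor $\gamma_k$ is the limit of the coefficient that causes the divergence in [1, Theorem 1]. In (13), its divergence only makes $R_k$ approach $\rho_k$.

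If the signal energy is proportional to the number of unknowns at each node, then $\xi_k=1/K$. In this case (15) is exactly the unregularized algorithm of [1].

**Corollary 1.**

*(a) Let $\sigma=0$, $\alpha_k=\alpha/K$ and $\rho_k=\rho/K$, where $1<\alpha<K$ and (12) holds. Then*

$$\lim_n\mathcal M_n=\frac K{K-1}\Big(1-\frac1\alpha\Big)\rho .$$

*This value is attained by the unregularized CoCoA solution multiplied by $(K-\alpha)/(K-1)$.*

*(b) Let $\sigma>0$, $\kappa_k=\infty$ and $\rho_k=\varrho\alpha_k$ for a fixed $\varrho>0$. Among partitions with all $\alpha_k<1$ and given $K$ and $\sum_k\alpha_k$, the equal partition is the unique minimizer of $R$.*

*(c) Let $\sigma>0$. As $\kappa_k\to\infty$, we have $r_k\to1$ if and only if $\alpha_k\ge1$.*

Proof: See Section VII-F. With known covariance, the limit in (a) is $(1-1/\alpha)\rho$. Complete ignorance of the local covariances therefore costs exactly the factor $K/(K-1)$.

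The error of a locally invariant predictor does not depend on the local covariances. Hence (b) also gives the best such partition for these predictors in the isotropic model. By (c), a block with $\alpha_k<1$ can be partly learned without any covariance information, however overparameterized the whole model is. A block with $\alpha_k\ge1$ cannot.

## V. Numerical Examples

The following values are evaluations of the formulas, not simulations. We use $p/n=3$ and $\sigma=0$, as in the experiments of [1]. The blocks have equal size, equal energy $\rho_k=1/K$ and a common condition number $\kappa$. Equation (10) reduces to $\theta_k(R)=1/K$, so $R$ is the root in $(0,1)$ of

$$(K-1)b^2R^2-(3+Kb^2-2b)R+2=0,\qquad b=\min\{3/K,\ 1-1/\kappa\}.$$

For comparison, we evaluate the centralized solution $A^+y$ at the point of $\Theta_n$ where $\Sigma_k=I-(1-1/\kappa)x_kx_k^{\mathrm T}/\|x_k\|^2$ and $\|x_k\|^2_{\Sigma_k}=1/K$. The formula of [9] gives the limiting error $\frac32\big(\frac{2\kappa}{2\kappa+1}\big)^2$ there.

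| | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|
| Centralized $A^+y$ | 0.667 | 0.960 | 1.185 |
| Minimax, $K=1$ | 0.667 | 0.889 | 0.970 |
| Minimax, $K=2$ | 0.667 | 0.877 | 0.959 |
| Minimax, $K=3$ | 0.667 | 0.863 | 0.938 |
| Minimax, $K=6$ | 0.667 | **0.800** | **0.800** |
| Minimax, $K=12$ | 0.667 | **0.727** | **0.727** |

*The critical partition:* For $K=3$ we have $p_k=n$, where the error found in [1] is infinite. The minimax error has no peak there.

*Distributed against centralized:* The bold entries are attained by rescaled unregularized CoCoA. For $K=6$, the scaling factor is $3/5$, and the error is $0.800$ for every choice of the local covariances. The centralized solution is better for isotropic data. Its worst-case error is already larger at $\kappa=2$, and at $\kappa=4$ it exceeds that of the zero predictor.

## VI. Conclusions

We have determined the minimax generalization error of partitioned linear regression and shown that a regularized form of CoCoA attains it. For large $n$, the resulting guideline is that local least squares, followed by shrinkage, is optimal at node $k$ when $p_k\le(1-1/\kappa_k)n$. Above this size, the minimax algorithm adds a local ridge term.

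Our results are asymptotic and assume Gaussian regressors, independent blocks and known $(\sigma,\rho,\kappa)$. The minimax error under a bound on the correlation between nodes remains open.

## VII. Appendix

For random quantities, $O(1)$ means bounded in every $L^q$ as $n\to\infty$, and $o(1)$ means convergent to zero in every $L^q$. We use the following bounds for an $n\times m$ standard Gaussian matrix $X$ with $n\ge m\ge2$ and for $t\ge1$ [15]:

$$\mathbb P\big(\|X\|\ge\sqrt n+\sqrt m+t\big)\le e^{-t^2/2},\qquad \mathbb P\Big(\|X^+\|\ge\frac{te\sqrt n}{n-m+1}\Big)\le t^{-(n-m+1)}. \tag{16}$$

In particular, $\sqrt n\,\|X^+\|=O(1)$ if $\lim m/n<1$.

### A. Proof of Lemma 1

Admissibility gives $\Pi_k\succ0$ almost surely for large $n$. Let $N=\operatorname{diag}(KA_k^{\mathrm T}A_k+\Pi_k)$ and $N_0=A^{\mathrm T}A+\operatorname{diag}(\Pi_k)$. Then

$$\hat x^{t+1}-\hat x=(I-N^{-1}N_0)(\hat x^t-\hat x).$$

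The Cauchy–Schwarz inequality gives $N_0\preceq N$. Since $\Pi_k\succeq\eta A_k^{\mathrm T}A_k$, we also have $N\preceq(1+K/\eta)N_0$. Each step therefore contracts the error by the factor $K/(K+\eta)$ in the norm $\|\cdot\|_N$. ∎

### B. Proof of Lemma 2

Let $Z_i=\operatorname{diag}(a_{ik}^{\mathrm T})$, a matrix with $K$ rows that satisfies $a_i=Z_i^{\mathrm T}\mathbf 1$. Put

$$M=\tau^{-1}\mathbf 1\mathbf 1^{\mathrm T}+\operatorname{diag}(h_k),\qquad H=n\operatorname{diag}(\lambda_kI)+\sum_{i=1}^nZ_i^{\mathrm T}MZ_i .$$

Then $\hat x=\tau^{-1}H^{-1}A^{\mathrm T}y$. Write $H_i=H-Z_i^{\mathrm T}MZ_i$ for $i\ge1$, and $H_0=H$.

For a nonnegative diagonal matrix $\Gamma=\operatorname{diag}(\Gamma_k)$, define

$$d_k(\Gamma)=\frac1{1+h_k\Gamma_k},\qquad T(\Gamma)=\tau+\sum_k\Gamma_kd_k(\Gamma),\qquad m_k(\Gamma)=h_kd_k(\Gamma)+\frac{d_k(\Gamma)^2}{T(\Gamma)}.$$

With $d=(d_k(\Gamma))_k$ and $T=T(\Gamma)$, multiplication by $I+M\Gamma$ verifies that

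$$\tau^{-1}(I+M\Gamma)^{-1}\mathbf 1=\frac dT,\qquad (I+M\Gamma)^{-1}M=\operatorname{diag}(h_kd_k)+\frac{dd^{\mathrm T}}T. \tag{17}$$

We need the following intermediate result.

**Lemma 4.** *Let $\Sigma$ be as in Lemma 2. Fix $\tau>0$ and $h_k,\lambda_k\ge0$. Suppose that for each $k$ either $\lambda_k>0$, or $h_k>0$ and $\alpha_k<1$. Then $n\|H_i^{-1}\|=O(1)$, and the system*

$$\Gamma_k=\alpha_k\int\frac{s}{\lambda_k+m_k(\Gamma)s}\,d\pi_k(s) \tag{18}$$

*has a unique positive solution. Put $G_k=(\lambda_kI+m_k(\Gamma)\Sigma_k)^{-1}$. For deterministic $B=\operatorname{diag}(B_k)$ of bounded norm and $0\le i\le n$,*

$$Z_iH_i^{-1}BZ_i^{\mathrm T}=\operatorname{diag}\big(\tfrac1n\operatorname{tr}(G_kB_k\Sigma_k)\big)+o(1). \tag{19}$$

*In particular, $\Gamma^{(i)}:=Z_iH_i^{-1}Z_i^{\mathrm T}=\Gamma+o(1)$.*

Proof: See Section VII-G.

*Step 1: Removing the data-dependent tuning.* Let $\delta_k=\alpha_k\int g_k\,d\pi_k$. Then $\phi_k\le\delta_k\le\bar\delta_k<1$. If $\omega_k=0$, we have $\hat\delta_k=\delta_k$.

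Suppose that $\omega_k>0$. By the Marchenko–Pastur theorem for general covariance [14], the left side of (7) converges in probability, for each $\ell>0$, to the unique positive solution $v(\ell)$ of

$$1=\ell v+\alpha_k\int\frac{sv}{1+sv}\,d\pi_k(s).$$

This function is strictly decreasing and equals $1/\omega_k$ at $\ell=\omega_k(1-\delta_k)>0$. Hence $\hat\delta_k\to\delta_k$ in probability.

On the box $\prod_k[0,\bar\delta_k]$, the parameters (6) are smooth and $\tau$ is bounded away from zero. The same is true of $\lambda_k$ if $\omega_k>0$, and of $h_k$ if $\omega_k=0$. By (16), the supremum of $n\|H^{-1}\|$ over the box is $O(1)$, as are $\|A\|/\sqrt n$ and $\|y\|/\sqrt n$. Thus $\|u\|=O(1)$, and $u$ is Lipschitz in $\delta$ with an $O(1)$ constant. Replacing $\hat\delta$ by $\delta$ changes $u$ by $o(1)$, and we make this replacement.

Substitution shows that (18) is now solved by $\Gamma_k=c_k\delta_k/d_k^2$, for which

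$$d_k(\Gamma)=d_k,\qquad T(\Gamma)=1,\qquad m_k(\Gamma)=\frac{d_k^2}{c_k},\qquad G_k=\frac{c_k}{d_k^2}(\Sigma_k+\omega_kI)^{-1}. \tag{20}$$

*Step 2: Leaving out one observation.* Put $\psi_i=\tau^{-1}y_i\mathbf 1-MZ_i\hat x$ and $z_k=u_k/c_k$. The optimality condition of (5) is

$$\omega_kz_k=\frac1n\sum_ia_{ik}\,\frac{\psi_{ik}}{d_k}. \tag{21}$$

A prime denotes the solution computed without observation $1$, with the same penalty parameters. Subtracting the two normal equations gives

$$\hat x-\hat x'=H_1^{-1}Z_1^{\mathrm T}\psi_1,\qquad \psi_1=(I+M\Gamma^{(1)})^{-1}\big(\tau^{-1}y_1\mathbf 1-MZ_1\hat x'\big). \tag{22}$$

Both $M$ and $\Gamma^{(1)}$ are positive semidefinite, so $\det(I+M\Gamma^{(1)})\ge1$. The inverse in (22) is therefore $O(1)$, and it equals $(I+M\Gamma)^{-1}+o(1)$. Since $\hat x'$ is independent of $Z_1$, we have $Z_1\hat x'=O(1)$. It follows that $\psi_1=O(1)$ and $\|\hat x-\hat x'\|=o(1)$. By (17) and (20), $\psi_{1k}=d_k\zeta_k+o(1)$, where

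$$\zeta_k=w_1+\sum_{j\ne k}a_{1j}^{\mathrm T}(x_j-u_j')+a_{1k}^{\mathrm T}(x_k-z_k'). \tag{23}$$

*Step 3: Mean and variance.* Let $\bar z_k=\mathbb Ez_k$. Multiply (21) by a deterministic unit vector $v$ and use exchangeability of the observations. Uniformly in $v$,

$$\omega_kv^{\mathrm T}\bar z_k=\mathbb E[v^{\mathrm T}a_{1k}\zeta_k]+o(1)=v^{\mathrm T}\Sigma_k(x_k-\bar z_k)+o(1).$$

Hence $\|\bar z_k-g_k(\Sigma_k)x_k\|\to0$.

Next, let $\Delta=z_k-\bar z_k$ and $B_k=g_k(\Sigma_k)$. By (21),

$$\omega_k\mathbb E[\Delta^{\mathrm T}B_k\Delta]=\mathbb E\big[\Delta^{\mathrm T}B_ka_{1k}\,\psi_{1k}/d_k\big].$$

On the right side, use (22) to write

$$\Delta=(z_k'-\bar z_k)+\frac{d_k}{c_k}\big(H_1^{-1}Z_1^{\mathrm T}\psi_1\big)_k .$$

For the first term, $(z_k'-\bar z_k)^{\mathrm T}B_ka_{1k}=O(1)$ by independence. We may therefore replace $\psi_{1k}/d_k$ by $\zeta_k$ and average over observation $1$. The contribution is

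$$\mathbb E\big[(z_k'-\bar z_k)^{\mathrm T}B_k\Sigma_k(x_k-z_k')\big]+o(1)=-\mathbb E[\Delta^{\mathrm T}B_k\Sigma_k\Delta]+o(1).$$

For the second term, apply (19) with all blocks of $B$ other than $B_k$ equal to zero. By (20), the contribution is

$$\frac1{c_k}\,\mathbb E[\psi_{1k}^2]\ \tfrac1n\operatorname{tr}(G_kB_k\Sigma_k)+o(1)=\phi_k\mathbb E\zeta_k^2+o(1).$$

Since $B_k(\Sigma_k+\omega_kI)=\Sigma_k$, the variance $W_k=\mathbb E\|\Delta\|_{\Sigma_k}^2$ satisfies $W_k=\phi_k\mathbb E\zeta_k^2+o(1)$.

Along a subsequence on which the errors converge, (23) and the bias–variance decomposition give

$$W_k=\phi_k\Big(\sigma^2+\sum_{j\ne k}E_j+\int(1-g_k)^2d\mu_k+W_k\Big)+o(1),$$

$$E_k=\int(1-c_kg_k)^2d\mu_k+c_k^2W_k+o(1).$$

Eliminating $W_k$ yields (8). ∎

### C. Proof of Lemma 3

We first study one node and drop its index. In the increasing variable $v=r/(1-br)$,

$$\theta=\big(1-(1-b)v\big)\big(\alpha+b(\alpha-b)v\big).$$

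This function is concave in $v$. It equals $\alpha$ at $r=0$ and vanishes at $r=1$. Its initial slope is $\alpha(2b-1)-b^2$, which is negative if $\alpha\le1$. Consequently, $\{r\in(0,1):\theta(r)<1\}$ is an interval $(r^0,1)$ on which $\theta$ is strictly decreasing. Here either $r^0=0$ or $\theta(r^0)=1$.

The map $r\mapsto\rho r/\theta(r)$ is thus an increasing bijection from $(r^0,1)$ onto $(\rho r^0,\infty)$. Let $r(T)$ be its inverse. Put $\vartheta(T)=\theta(r(T))$, extended by $1$ for $T\le\rho r^0$. This function is continuous and nonincreasing, and it tends to zero at infinity.

Any solution of (10) has $\theta_k(r_k)<1$ for all $k$. With $T=\sigma^2+R$, the system is therefore equivalent to

$$\frac{\sigma^2}T+\sum_k\vartheta_k(T)=1. \tag{24}$$

The left side decreases strictly from $\infty$ to $0$. This proves existence, uniqueness and monotonicity in $\sigma$. No solution of (10) in $[0,1]^K$ has $r_k\in\{0,1\}$, so continuity follows from compactness and uniqueness.

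Finally, for $r\in(0,1)$ and $b<\alpha$,

$$\partial_b\log\theta=\frac{2r(\alpha-b)}{(\alpha-b^2r)(1-br)}>0 .$$

Increase $b_k$ and mark the new quantities with a tilde. Suppose that $\tilde T\le T$. For each $j$, we have $\theta_j(\tilde r_j)\le\tilde\theta_j(\tilde r_j)<1$, so $\tilde r_j>r_j^0$. There are two cases.

- If $\tilde r_j\le r_j$, then $\tilde\theta_j(\tilde r_j)\ge\theta_j(\tilde r_j)\ge\theta_j(r_j)$, and the first inequality is strict for $j=k$.
- If $\tilde r_j>r_j$, then $\tilde\theta_j(\tilde r_j)=\rho_j\tilde r_j/\tilde T>\theta_j(r_j)$.

Summing over $j$ contradicts (24). Hence $\tilde R>R$. ∎

### D. Proof of Theorem 1

*Upper bound for $\sigma>0$.* Put $T=\sigma^2+R$. For one node, drop the index and write $\bar d=1-br$, $J=\alpha-b^2r$ and $\theta=(1-r)J/\bar d^{\,2}=\rho r/T$. Expanding the definition of $L$ gives

$$L=J-(\alpha-b)r=br\bar d+(1-r)J,\qquad 1+\omega=\frac{\alpha\bar d}L. \tag{25}$$

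Hence $c>0$, $1-c=br\bar d/L\ge0$ and $\bar\delta=L/\bar d=1-\bar d(1-\theta)<1$. If $\omega=0$, then $b=\alpha>0$, so $c<1$. At $\delta=\bar\delta$, (6) gives $d=\bar d$ and $c\bar\delta/\bar d=\theta$. Thus $\tau=\sigma^2/T>0$ there, and the constants are admissible.

Take any sequence in $\Theta_n$. If $\omega_k=0$, the predictor is invariant under changes of coordinates at node $k$, so we may replace $(\Sigma_k,x_k)$ by $(I,\Sigma_k^{1/2}x_k)$. If $\omega_k>0$, then $\kappa_k^{-1}=1-b_k>0$. After passing to a subsequence, the assumptions of Lemma 2 hold and the errors converge to limits $E_k$. It suffices to show that $\sum_kE_k\le R$.

Since $\Sigma_k\preceq I$, we have $\phi\le\alpha/(1+\omega)^2=L^2/(\alpha\bar d^{\,2})<1$. Therefore

$$\nu\le\bar\nu:=\frac{(1-r)^2J^2}{\alpha\bar d^{\,2}-L^2}.$$

On the support of $\mu$, we have $1\ge g\ge g(1-b)=L/J$. This gives $0\le1-cg\le r$ and $0\le1-g\le(\alpha-b)r/J$. Since $\mu$ has mass at most $\rho$, (8) implies

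$$E_k\le\rho r^2+\bar\nu\Big(\sigma^2+\sum_{j\ne k}E_j+\frac{\rho(\alpha-b)^2r^2}{J^2}\Big). \tag{26}$$

We claim that the numbers $R_j=\rho_jr_j$ satisfy (26) with equality. For these numbers, $\sigma^2+\sum_{j\ne k}R_j=\rho r(1/\theta-1)$, so the bracket in (26) equals

$$\frac{\rho r}{(1-r)J^2}\Big(\bar d^{\,2}J-(1-r)J^2+r(1-r)(\alpha-b)^2\Big).$$

By (25), adding $L^2$ to the last factor gives

$$\bar d^{\,2}J+r(J-\alpha+b)^2=\bar d^{\,2}J+rb^2\bar d^{\,2}=\alpha\bar d^{\,2}.$$

The right side of (26) is therefore $\rho r^2+\rho r(1-r)=R_k$, as claimed.

This equality implies $R_k\ge\bar\nu_k(T-R_k)$, so $\sum_k\bar\nu_k/(1+\bar\nu_k)\le R/T<1$. Subtracting the equality from (26) gives

$$E_k-R_k\le\frac{\bar\nu_k}{1+\bar\nu_k}\sum_j(E_j-R_j).$$

Summing over $k$ shows that $\sum_kE_k\le R$.

*Lower bound for $\sigma>0$.* Choose $0<\rho_k'<\rho_k$ and $0\le b_k'<b_k$, with $b_k'=0$ if $b_k=0$. Let $(r',R')$ be the corresponding solution of (10). For the rest of this proof, set

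$$\tau=\sigma^2,\qquad h_k=\frac{b_k'}{\rho_k'},\qquad \lambda_k=\frac{(\alpha_k-b_k')(1-b_k')}{\rho_k'}>0 .$$

Draw the vectors $x_k$ independently, with densities proportional to

$$e^{-n\lambda_k\|x_k\|^2/2}\,\big(1+h_k\|x_k\|^2\big)^{-(n+1)/2},\qquad\text{and put}\quad\Sigma_k=(I+h_kx_kx_k^{\mathrm T})^{-1}. \tag{27}$$

We first check that this prior concentrates on $\Theta_n$. The variable $v=\log\|x_k\|^2$ has density proportional to $e^{nf_n(v)/2}$, where

$$f_n(v)=\frac{p_k}nv-\lambda_ke^v-\frac{n+1}n\log(1+h_ke^v).$$

These functions are concave. Their limit is strictly concave and has its maximum at $e^v=\rho_k'/(1-b_k')$. Laplace's method gives $\|x_k\|^2\to\rho_k'/(1-b_k')$ in probability. Therefore

$$\|x_k\|^2_{\Sigma_k}=\frac{\|x_k\|^2}{1+h_k\|x_k\|^2}\to\rho_k',\qquad \lambda_{\min}(\Sigma_k)=\frac1{1+h_k\|x_k\|^2}\to1-b_k'.$$

All other eigenvalues of $\Sigma_k$ equal one. For a suitable constant $C_0$, the event $\mathcal E=\{(\Sigma,x)\in\Theta_n,\ \|x\|\le C_0\}$ thus has probability tending to one.

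We next compute the posterior. Let $\tilde A_k$ be $A_k$ with the test row $a_{0k}^{\mathrm T}$ appended. Its density given $x_k$ is a constant times

$$\big(1+h_k\|x_k\|^2\big)^{(n+1)/2}\exp\big(-\tfrac12\|\tilde A_k\|_F^2-\tfrac12h_k\|\tilde A_kx_k\|^2\big).$$

The first factor cancels against (27). Given all $n+1$ regressors, $x$ is therefore exactly Gaussian, with mean zero and covariance

$$C=\operatorname{diag}\big(n\lambda_kI+h_k\tilde A_k^{\mathrm T}\tilde A_k\big)^{-1}. \tag{28}$$

After also conditioning on $y$, it is Gaussian with precision $H+Z_0^{\mathrm T}\operatorname{diag}(h_k)Z_0$. By the Woodbury identity, the posterior variance of $a_0^{\mathrm T}x$ is

$$V_\sigma=\mathbf 1^{\mathrm T}\Gamma^{(0)}\big(I+\operatorname{diag}(h_k)\Gamma^{(0)}\big)^{-1}\mathbf 1 .$$

Lemma 4 applies conditionally on $x$ along every sequence in $\mathcal E$, with each $\pi_k$ the point mass at $1$. Its conclusion hence holds uniformly on $\mathcal E$.

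The solution of (18) is $\Gamma_k=\rho_k'r_k'/(1-b_k'r_k')$. Indeed, this choice gives $d_k(\Gamma)=1-b_k'r_k'$ and $T(\Gamma)=\sigma^2+R'$. Dropping indices and primes, (10) and (25) then give

$$\Gamma(\lambda+m)=\frac{(\alpha-b)(1-b)r}{\bar d}+br+\bar d\,\theta=\frac{(\alpha-b)(1-b)r+L}{\bar d}=\alpha .$$

Consequently, $V_\sigma\to\sum_k\Gamma_kd_k(\Gamma)=R'$ in probability.

Let $\hat y$ be any predictor, let $U>0$, and let $\chi$ be an independent standard normal variable. A Gaussian density is symmetric and unimodal, so its mean minimizes the truncated squared loss. Averaging over the prior gives

$$\sup_{\Theta_n}\epsilon_G\ \ge\ \mathbb E\min\{(a_0^{\mathrm T}x-\hat y)^2,U\}-U\,\mathbb P(\mathcal E^c)\ \ge\ \mathbb E\min\{V_\sigma\chi^2,U\}-U\,\mathbb P(\mathcal E^c). \tag{29}$$

Letting $n\to\infty$ and then $U\to\infty$ gives $\liminf\mathcal M_n\ge R'$. By Lemma 3, $R'\to R$ as $(\rho',b')\to(\rho,b)$.

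*The noiseless case.* Write $R(\sigma)$ to display the noise level. A predictor may add noise to $y$, so the noiseless minimax error satisfies $\limsup\mathcal M_n\le R(\sigma)$ for every $\sigma>0$.

For the converse, use the prior (27), which does not depend on $\sigma$. Since $\sum_k\alpha_k>1$, the noiseless posterior mean of $a_0^{\mathrm T}x$ is $q^{\mathrm T}y$, where $q=(ACA^{\mathrm T})^{-1}ACa_0$. Let $V_0$ be the posterior variance. Applying the same linear rule to noisy observations shows that

$$V_\sigma\le V_0+\sigma^2\|q\|^2 .$$

By (16), with probability tending to one, the eigenvalues of $nC$ and $AA^{\mathrm T}/n$ lie in $[1/C_1,C_1]$, and $\|a_0\|^2\le C_1n$. The constant $C_1$ can be chosen uniformly for $(\rho',b')$ near $(\rho,b)$. This is because $1-b_k'\ge1-b_k>0$, and either $\lambda_k$ stays away from zero, or $h_k$ does and $\alpha_k<1$.

On this event $\|q\|\le C_1^4$. Applying (29) with $V_0$ and letting $(\rho',b')\to(\rho,b)$ gives $\liminf\mathcal M_n\ge R(\sigma)-C_1^8\sigma^2$. Now let $\sigma\downarrow0$. ∎

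### E. Proof of Theorem 2

*(b)* Under (12), $b_k=\alpha_k<1$, and (10) becomes

$$\rho_kr_k(1-\alpha_kr_k)=\alpha_k(1-r_k)T,\qquad T=\sigma^2+R. \tag{30}$$

Writing $T=R_k+(\sigma^2+\sum_{j\ne k}R_j)$ and rearranging gives (13).

From (11) and (6), we obtain $\omega_k=0$, $c_k=1-r_k$, $d_k=1-\alpha_kr_k$ and $\tau=\sigma^2/T$. Equation (30) then gives $\tau h_k=\sigma^2\alpha_k/\rho_k$. Thus (5) is equivalent to (14), and Theorem 1 applies.

*(a)* The predictor in (b) is locally invariant, which proves sufficiency.

Conversely, a locally invariant predictor has the same error at $(\Sigma,x)$ as at $(I,\Sigma^{1/2}x)$. Its worst-case error over $\Theta_n$ therefore does not depend on $\kappa$. If (12) fails at node $k$, replace $\kappa_k$ by a larger finite value. This strictly increases $b_k$, so by Lemma 3 it increases the limit to some $\tilde R>R$. By Theorem 1, the worst-case error of every locally invariant sequence has lower limit at least $\tilde R$.

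*(c)* By invariance, we may take $\Sigma=I$. Put $S=\sum_k\xi_kA_kA_k^+$. Then

$$(\min_k\xi_k)\,\frac{AA^{\mathrm T}}{\|A\|^2}\preceq S\preceq I .$$

Since $\alpha_k<1<\sum_j\alpha_j$, (16) gives $\|S^{-1}\|=O(1)$ and $\sqrt n\,\|A_k^+\|=O(1)$.

The residual of (15) is $(I-S)^ty$, so $\hat x_k^\infty=\xi_kA_k^+S^{-1}Ax$. At noise level $\sigma$, the normal equations of (14) give

$$\hat x_k=\xi_kA_k^+(S+\eta_\sigma I)^{-1}(Ax+w),\qquad \eta_\sigma=\sigma^2\Big/\sum_j\frac{\rho_j}{\alpha_j}.$$

For $\sigma\le1$, the $L^2$ distance between these two vectors is at most a constant times $\sigma$, uniformly over large $n$ and over the signals in (2). The factors $1-\alpha_kr_k(\sigma)$ converge as $\sigma\downarrow0$. By (b), the limiting worst-case error of the noiseless estimator is therefore at most $\lim_{\sigma\downarrow0}R(\sigma)$. This is the minimax value by Theorem 1. ∎

### F. Proof of Corollary 1

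*(a)* By symmetry, all $r_k$ equal a common value $r$, and (13) reads

$$1=r+\frac{R_1}{\gamma_1\big(\sigma^2+(K-1)R_1\big)}.$$

The assumption $\alpha>1$ is equivalent to $\gamma_1(K-1)>1$. Hence $r$ stays away from zero as $\sigma\downarrow0$, and

$$r\to1-\frac1{\gamma_1(K-1)}=\frac K{K-1}\Big(1-\frac1\alpha\Big).$$

At this limit, $1-\alpha r/K=(K-\alpha)/(K-1)$. Theorem 2(c) completes the proof.

*(b)* Put $t=T/\varrho$ and $z=\alpha_kr_k(T)$. Equation (30) becomes $z^2-(1+t)z+t\alpha_k=0$. The left side is negative at $z=\alpha_k$, so $z$ is the smaller root. Hence

$$\vartheta_k(T)=\frac zt=\frac{1+t-\sqrt{(1+t)^2-4t\alpha_k}}{2t},$$

which is strictly convex in $\alpha_k$. By Jensen's inequality, the equal partition uniquely minimizes the left side of (24) for every $T$. It therefore uniquely minimizes the root.

*(c)* If $\alpha_k<1$, then $b_k$ is constant for large $\kappa_k$, and so is $r_k<1$.

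If $\alpha_k\ge1$, then $b_k\to1$. A limit point $r<1$ of $r_k$ would give $\theta_k(r_k)\to(\alpha_k-r)/(1-r)\ge1$ along a subsequence. This contradicts the bound $\theta_k(r_k)\le\rho_k/(\sigma^2+\rho_k)$, which follows from (10). ∎

### G. Proof of Lemma 4

We use the standard leave-one-out method for sample covariance matrices [14]. Since $M\succeq\operatorname{diag}(h_k)$,

$$H_i\succeq\operatorname{diag}\Big(n\lambda_kI+h_k\sum_{1\le j\le n,\ j\ne i}a_{jk}a_{jk}^{\mathrm T}\Big).$$

Thus (16) gives $n\|H_i^{-1}\|=O(1)$.

For $i\ge1$, the matrix $H^{-1}-H_i^{-1}$ has rank at most $K$ and norm $O(1)/n$. For bounded deterministic $B$, it follows that $\operatorname{tr}(H^{-1}B)-\operatorname{tr}(H_i^{-1}B)=O(1)/n$. The Efron–Stein inequality then bounds the variance of $\operatorname{tr}(H^{-1}B)$ by a constant times $1/n$.

Given $H_i$, each entry of $Z_iH_i^{-1}BZ_i^{\mathrm T}$ is a Gaussian quadratic form. Its conditional variance is at most $2\|H_i^{-1}B\|_F^2=O(1)/n$, and the off-diagonal entries have mean zero. All entries are $O(1)$, so convergence in $L^2$ implies convergence in every $L^q$. Writing $Q_k$ for the $k$th diagonal block of $\mathbb EH^{-1}$, we obtain

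$$Z_iH_i^{-1}BZ_i^{\mathrm T}=\operatorname{diag}\big(\operatorname{tr}(Q_kB_k\Sigma_k)\big)+o(1). \tag{31}$$

In particular, $\Gamma^{(i)}=\Gamma^n+o(1)$ for the bounded deterministic matrices $\Gamma^n=\operatorname{diag}(\operatorname{tr}(Q_k\Sigma_k))$.

To identify $Q_k$, expand $\operatorname{tr}B=\operatorname{tr}(HH^{-1}B)$ and use $Z_iH^{-1}=(I+\Gamma^{(i)}M)^{-1}Z_iH_i^{-1}$. Taking expectations gives

$$\frac1n\operatorname{tr}B=\sum_k\lambda_k\operatorname{tr}(Q_kB_k)+\mathbb E\operatorname{tr}\Big((I+M\Gamma^{(1)})^{-1}M\,Z_1H_1^{-1}BZ_1^{\mathrm T}\Big).$$

The inverse is $O(1)$ because $\det(I+M\Gamma^{(1)})\ge1$. Take $B$ supported on block $k$. By (17) and (31),

$$\tfrac1n\operatorname{tr}B_k=\operatorname{tr}\Big(Q_kB_k\big(\lambda_kI+m_k(\Gamma^n)\Sigma_k\big)\Big)+o(1).$$

The numbers $m_k(\Gamma^n)$ are bounded above and away from zero. Hence $G_k^n=(\lambda_kI+m_k(\Gamma^n)\Sigma_k)^{-1}$ is bounded, and replacing $B_k$ by $B_kG_k^n$ gives

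$$\operatorname{tr}(Q_kB_k)=\tfrac1n\operatorname{tr}(G_k^nB_k)+o(1). \tag{32}$$

With $B_k=\Sigma_k$, this shows that every limit point of $\Gamma^n$ is a positive solution of (18).

For uniqueness we use Yates's argument [16]. The definition of $m_k$ can be rewritten as

$$\frac1{m_k(\Gamma)}=\Gamma_k+\bigg(h_k+\Big(\tau+\sum_{j\ne k}\frac{\Gamma_j}{1+h_j\Gamma_j}\Big)^{-1}\bigg)^{-1}.$$

This expression is nondecreasing in $\Gamma$. Since $\tau>0$, it grows by a factor strictly less than $t$ when $\Gamma$ is multiplied by $t>1$. The right side $\Phi_k(\Gamma)$ of (18) inherits both properties.

Suppose that $\Gamma$ and $\tilde\Gamma$ are positive solutions and that $t=\max_k\tilde\Gamma_k/\Gamma_k>1$. Then

$$\tilde\Gamma_k=\Phi_k(\tilde\Gamma)\le\Phi_k(t\Gamma)<t\Gamma_k$$

for all $k$, which is a contradiction. By symmetry, the two solutions coincide. Thus $\Gamma^n\to\Gamma$, and (31) and (32) give (19). ∎
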